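# Optimal Locality of Interatomic Potentials: the exponents 2, π and 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cutoff radius $R$ of an interatomic potential is usually justified by truncating a quantum-mechanical site energy. Potentials are, however, trained on total energies and forces, which do not prescribe how the energy is divided among the atoms.

This paper determines what that freedom is worth for the tight-binding model at positive temperature. If the Green function decays at the rate $\gamma$, the best approximation of the standard site energy has error $e^{-(2\gamma+o(1))R}$. The best approximation of total energies and forces has error $e^{-(\pi\gamma+o(1))R}$ on arbitrary configurations, and $e^{-(4\gamma+o(1))R}$ on configurations without large voids. The lower bounds hold for every potential with cutoff $R$, and Moment Tensor Potentials attain the upper bounds.

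## 1. Introduction

A systematically improvable interatomic potential has two sources of approximation error. One is its finite basis, and this error can be made arbitrarily small. The other is its cutoff radius $R$, which limits the accuracy however large the basis is. In $d$ dimensions the number of neighbors grows like $R^d$, so it is important to know how small $R$ can be for a given accuracy.

Shapeev [14] introduced the Moment Tensor Potentials (MTP) and proved their convergence for a tight-binding model. His analysis approximates a prescribed site energy, a diagonal entry of a function of the Hamiltonian. His training procedure fits only total energies and forces, and is free to divide the energy among the atoms in any other way. This raises a question: can a fit to total energies be more local than the site energy used to justify it, and by how much?

The existing locality theory for this model concerns the prescribed site energy. Chen and Ortner [4] proved that it depends exponentially weakly on distant atoms. Later works treat insulators [12], body-order expansions [16] and Coulomb interactions [15]. They build on the decay of the Green function, also known as nearsightedness [2, 13]. That one particular definition of atomic energies may be needlessly nonlocal was suggested already in [1, §6.1.5], and in practice cutoffs are often chosen by testing the locality of forces [5]. It is also well known that the forces of a potential with cutoff $R$ depend on atoms up to the distance $2R$. The recovery of potentials from total energies is studied as an inverse problem in [17]. To our knowledge, neither the best rate over all divisions of the energy nor an improvement on the rate of the standard one has been established.

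Here we find these rates exactly (Theorems 3.1 and 3.2). They have a geometric explanation. The energy is a sum over closed loops of atoms, and loops of length $\ell$ contribute about $e^{-\gamma\ell}$ per atom. A potential accounts for a loop if some atom sees all of it.

- The standard site energy assigns a loop to its starting atom, which needs the radius $\ell/2$.
- The best atom on the loop needs about $\ell/\pi$, by a theorem of Falconer [6].
- In the absence of voids there is an atom near the center of the loop, and it needs about $\ell/4$.

In the last case, fitting total energies reaches a given accuracy with asymptotically half the cutoff, or one eighth of the neighbors in three dimensions.

Assigning an interaction to its center is the idea of the midpoint method in parallel molecular dynamics [3]. The work here lies in obtaining a loop expansion with the true rate $\gamma$, and in proving matching lower bounds for an arbitrary finite-range hopping function.

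Section 2 describes the model. Section 3 states and proves the two theorems. Section 4 shows that MTPs attain the optimal rates.

## 2. Interatomic Potentials and the Tight-Binding Model

### 2.1 Potentials and configurations

Let $d\ge2$, and let $x=(x_1,\dots,x_N)$ be the positions of $N$ identical atoms in $\mathbb R^d$. Denote by $Dx_k$ the tuple of those vectors $x_i-x_k$, $i\ne k$, whose length is at most $R$. Following [14], a *potential with cutoff $R$* is a family of $C^1$ functions $V(u_1,\dots,u_n)$, $n\ge0$, such that:

- **(R1)** $V$ is invariant under permutations of its arguments;
- **(R2)** $V$ is invariant under $O(d)$;
- **(R3)** deleting an argument of length at least $R$ does not change $V$.

Its total energy is $E(x):=\sum_kV(Dx_k)$.

Fix $\delta>0$, and let $\mathcal X$ be the class of all finite configurations whose interatomic distances are at least $\delta$. Let $\mathcal X_\rho\subset\mathcal X$ consist of the configurations in which every point of the convex hull is within $\rho$ of an atom. These are convex pieces of matter, ordered or not, with no void of radius greater than $\rho$.

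### 2.2 The quantum-mechanical model

We use the model of [14, §3.2] with a hopping function of finite range. Assume that $v\mapsto\varphi(|v|)$ is real, smooth and compactly supported, and that
$$h:=\sup\{s:\varphi(s)\ne0\}>\delta.$$
Let $H_{ij}:=\varphi(|x_i-x_j|)$ for $i\ne j$ and $H_{ii}:=0$. For a temperature $T>0$, measured in units of energy, put
$$f(\lambda):=\frac{\lambda}{1+e^{\lambda/T}},\qquad V^{\rm q}_k(x):=f(H)_{kk},\qquad E^{\rm q}(x):=\operatorname{tr}f(H).$$
We write $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix, and fix $\Lambda$ with $\|H\|_\infty\le\Lambda$ on $\mathcal X$.

The poles of $f$ form the set $Z:=\{(2j+1)\pi{\rm i}T:j\in\mathbb Z\}$. Let $r>\Lambda$ be an integer multiple of $2\pi T$, and let $Z_r:=\{z\in Z:|z|<r\}$. Subtracting these poles from $f$ leaves a function analytic on the closed disc of radius $r$. With the Green function $G(z):=(z-H)^{-1}$, we obtain
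$$f(H)=\sum_{z\in Z_r}Tz\,G(z)+\sum_{m\ge0}a_mH^m,\qquad |a_m|\le Cr^{-m}.\tag{2.1}$$

For a class $\mathcal Y\subset\mathcal X$ define the decay rates
$$\gamma_z(\mathcal Y):=\sup\Big\{g:\ \sup_{x\in\mathcal Y}\max_{i,j}\,e^{g|x_i-x_j|}|G_{ij}(z)|<\infty\Big\},\qquad \gamma(\mathcal Y):=\inf_{z\in Z}\gamma_z(\mathcal Y).$$
The following standard bounds show that $\gamma(\mathcal X)$ is positive, finite, and attained at some pole.

**Lemma 2.1.** *Let $z\in Z$, and let $s\ge\max(\delta,h/2)$ satisfy $\varphi(s)\ne0$. Then*
$$\frac1h\operatorname{arsinh}\frac{|z|}{\Lambda}\ \le\ \gamma_z(\mathcal X)\ \le\ \frac1s\operatorname{arsinh}\frac{|z|}{2|\varphi(s)|}.$$

*Proof.* The $m$-th Chebyshev coefficient of $(z-\lambda)^{-1}$ on $[-\Lambda,\Lambda]$ is $O(e^{-m\operatorname{arsinh}(|z|/\Lambda)})$. A polynomial of degree $m$ in $H$ has zero $(i,j)$ entry if $|x_i-x_j|>mh$. This gives the lower bound.

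For a straight chain of $n$ atoms with spacing $s$ and $t=\varphi(s)$, we have $G_{1n}(z)=1/(t\,\mathsf U_n(z/2t))$, where $\mathsf U_n$ is the Chebyshev polynomial of the second kind. The upper bound follows from $|\mathsf U_n({\rm i}\sinh\theta)|\le e^{(n+1)|\theta|}$. ∎

### 2.3 Three approximation problems

With infima taken over all potentials with cutoff $R$, define
$$\begin{aligned}
\varepsilon_{\rm site}(R,\mathcal Y)&:=\inf_V\sup_{x\in\mathcal Y}\ \max_k|V_k^{\rm q}(x)-V(Dx_k)|,\\
\varepsilon_{\rm energy}(R,\mathcal Y)&:=\inf_V\sup_{x\in\mathcal Y}\ N^{-1}|E^{\rm q}(x)-E(x)|,\\
\varepsilon_{\rm force}(R,\mathcal Y)&:=\inf_V\sup_{x\in\mathcal Y}\ \max_k|\nabla_{x_k}(E^{\rm q}-E)(x)|.
\end{aligned}$$
The first corresponds to the analysis in [14], and the other two to the training.

## 3. Optimal Convergence Rates

### 3.1 Main results

The first theorem applies to any class of configurations, for instance the deformed and defective states of one crystal, with the decay rate of that class.

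**Theorem 3.1.** *Let $\mathcal Y\subset\mathcal X$ and $0<g<\gamma(\mathcal Y)$. There is $C$ such that, for every $R>0$, we have $\varepsilon_{\rm site}(R,\mathcal Y)\le Ce^{-2gR}$, and some potential with cutoff $R$ satisfies*
$$N^{-1}|E^{\rm q}(x)-E(x)|+\max_k|\nabla_{x_k}(E^{\rm q}-E)(x)|\le Ce^{-\pi gR}\qquad\text{for all }x\in\mathcal Y.$$
*If $\mathcal Y\subset\mathcal X_\rho$ for some $\rho$, then $\pi$ can be replaced by $4$.*

The second theorem shows that all three constants are exact, for every $\varphi$ and $T$ as above.

**Theorem 3.2.** *Let $\gamma:=\gamma(\mathcal X)$ and $\rho\ge2h$. The limits $\lim_{R\to\infty}-R^{-1}\log\varepsilon(R,\mathcal Y)$ exist and have the following values.*

| | $\varepsilon_{\rm site}$ | $\varepsilon_{\rm energy}$ | $\varepsilon_{\rm force}$ |
|---|---|---|---|
| $\mathcal Y=\mathcal X$ | $2\gamma$ | $\pi\gamma$ | $\pi\gamma$ |
| $\mathcal Y=\mathcal X_\rho$ | $2\gamma$ | $4\gamma$ | $4\gamma$ |

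The constant $\pi$ comes from the following result of Falconer [6], which is also stated in [10, §1].

**Proposition 3.3.** *Let $\Gamma$ be a closed rectifiable curve in a Euclidean space of any dimension. If for every point of $\Gamma$ there is a point of $\Gamma$ at distance at least $1$ from it, then $\Gamma$ has length at least $\pi$.*

By scaling, a closed polygon of length at most $\ell$ has a point from which the whole polygon is within $\ell/\pi$. Self-intersections do not matter, since a small perturbation in a higher dimension removes them.

### 3.2 Proof of Theorem 3.1

We expand the Green function in long steps (Step 1), truncate the resulting sum over loops (Step 2), and share each loop among atoms that see it (Steps 3 and 4). Step 1 is a variant of the iteration of finite-scale resolvent bounds used in localization theory [7].

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Choose $r\ge\Lambda e^{gh}$ in (2.1). Constants below do not depend on $x$, $\ell$ or $R$.

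*Step 1.* Let $z\in Z_r$ and $g<g_1<\gamma(\mathcal Y)$. Given $L_1>0$, choose a polynomial $q$ within $e^{-g_1L_1}$ of $(z-\lambda)^{-1}$ on $[-\Lambda,\Lambda]$, and set
$$P_{ij}:=\chi(|x_i-x_j|-L_1)\,q(H)_{ij},\qquad K:=I-(z-H)P=(z-H)(G-P).$$
Both matrices have *range* $L:=L_1+1+h$, meaning that their entries vanish when $|x_i-x_j|\ge L$.

On $\mathcal Y$ we have, with the same value of $\chi$ as in $P_{ij}$,
$$|G_{ij}-P_{ij}|\le(1-\chi)|G_{ij}|+\chi\,|G_{ij}-q(H)_{ij}|\le Ce^{-g_1L_1},$$
where $C$ is independent of $L_1$. The entries of $K$ therefore obey a bound of the same form. Each row of $K$ has $O(L^d)$ nonzero entries, so we can fix $L_1$ so large that
$$\|K\|_\infty\le e^{-gL}\quad\text{on }\mathcal Y.\tag{3.1}$$
Since $G(I-K)=P$, we obtain $G=\sum_{n\ge0}PK^n$.

The power series in (2.1) has the same structure, with $P=I$, $K=H/r$ and $L=h$. Thus $f(H)$ is a finite sum of series
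$$\sum_{n\ge0}c_nPK^n,\qquad\sup_n|c_n|<\infty,\tag{3.2}$$
each with its own $P$, $K$ and $L$ satisfying (3.1). Because $\|K\|_\infty<1$ is an open condition, this representation holds, and can be differentiated termwise, near each $x\in\mathcal Y$.

The matrices $P$ and $K$ are smooth functions of arbitrary configurations, and they respect isometries and relabelling. There is also a constant $L_0$, larger than each $L$, such that $P_{ij}$ and $K_{ij}$ involve only atoms at distance less than $L_0$ from $x_i$.

*Step 2.* On $\mathcal X$, the derivatives of $P$ and $K$ with respect to $x_k$ have boundedly many nonzero entries, all bounded. Hence on $\mathcal Y$
$$|(PK^n)_{kk}|+|\nabla_{x_k}\operatorname{tr}(PK^n)|\le C(n+1)e^{-gLn}.$$
Given $\ell>0$, keep only the terms of (3.2) with $(n+1)L\le\ell$. This changes the site energies, the energy per atom and the forces by at most
$$C(1+\ell)e^{-g\ell}.\tag{3.3}$$
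After taking real parts, the truncated total energy is $\sum_\omega W_\omega$. Here a *loop* $\omega$ consists of one of the series and a sequence of atoms $(i_0,\dots,i_n)$ with $(n+1)L\le\ell$, and
$$W_\omega:=\operatorname{Re}\big(c_nP_{i_0i_1}K_{i_1i_2}\cdots K_{i_ni_0}\big).$$
For $n=0$ the product of matrix entries is $P_{i_0i_0}$. If $W_\omega\ne0$, the closed polygon with vertices $x_{i_0},\dots,x_{i_n}$ has sides at most $L$ and length at most $\ell$.

*Step 3.* Let $c\in\{2,\pi,4\}$. Suppose that we have smooth shares $\theta_{k,\omega}(x)$, defined for all configurations and respecting isometries and relabelling, and a constant $C_0$ with the following properties:

- (a) $\sum_k\theta_{k,\omega}W_\omega=W_\omega$ near every $x\in\mathcal Y$;
- (b) if $\theta_{k,\omega}W_\omega\ne0$, then all vertices of $\omega$ are within $\ell/c+C_0$ of $x_k$;
- (c) $\theta_{k,\omega}$ involves only the vertices of $\omega$ and the atoms within $C_0$ of $x_k$.

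Define $V(u_1,\dots,u_n):=\sum_\omega\theta_{0,\omega}W_\omega$, evaluated on the configuration $(0,u_1,\dots,u_n)$ whose first atom has index $0$. Put $R:=\ell/c+C_0+L_0$.

Consider deleting an atom at distance at least $R$ from the origin. Loops with a vertex farther than $\ell/c+C_0$ from the origin contribute nothing, before or after the deletion, by (b). The other terms are unchanged, by (c) and the choice of $L_0$. So $V$ is a potential with cutoff $R$.

By (a), its total energy equals $\sum_\omega W_\omega$ near $\mathcal Y$. By (3.3), its energy and force errors are at most $C(1+R)e^{-cgR}$. Since $g<\gamma(\mathcal Y)$ was arbitrary, the factor $1+R$ can be dropped. Bounded values of $R$ are covered by $V=0$.

*Step 4.* It remains to define the shares. Let $\zeta\ge\frac12$ be a smooth function with $\zeta(y)=y$ for $y\ge1$.

For $c=2$, let $\theta_{k,\omega}$ be $1$ if $k=i_0$ and $0$ otherwise. Then (a)–(c) hold, and $V(Dx_k)$ is the truncation of $V_k^{\rm q}$. This proves the bound on $\varepsilon_{\rm site}$.

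For $c=\pi$, let
$$\psi_j:=\prod_{j'=0}^n\chi\big(|x_{i_j}-x_{i_{j'}}|-\ell/\pi-L\big),\qquad \theta_{k,\omega}:=\frac{\sum_{j:\,i_j=k}\psi_j}{\zeta\big(\sum_{j=0}^n\psi_j\big)}.$$
Properties (b) and (c) are immediate. If $W_\omega\ne0$, Proposition 3.3 gives a point of the polygon within $\ell/\pi$ of all its vertices. This point is within $L$ of some vertex $x_{i_j}$, and then $\psi_j=1$. This proves (a).

For $c=4$, we use the classical argument that a closed curve of length $\ell$ lies in a ball of radius $\ell/4$; see [11]. Let $m:=\lfloor(n+1)/2\rfloor$ and $y_\omega:=(x_{i_0}+x_{i_m})/2$. If $W_\omega\ne0$, both arcs of the polygon between $x_{i_0}$ and $x_{i_m}$ have length at most $(\ell+L)/2$. Hence each vertex $y$ satisfies
$$|y-y_\omega|\le\tfrac12\big(|y-x_{i_0}|+|y-x_{i_m}|\big)\le(\ell+L)/4.$$
For every atom $k$ let
$$\psi_k:=\chi(|x_k-y_\omega|-\rho-1),\qquad\theta_{k,\omega}:=\psi_k\big/\zeta\big(\textstyle\sum_j\psi_j\big).$$
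Then (b) and (c) hold with $C_0=L_0+2\rho+4$. The point $y_\omega$ lies in the convex hull of the atoms, so near any $x\in\mathcal X_\rho$ some $\psi_k$ equals $1$. This proves (a). ∎

### 3.3 Proof of Theorem 3.2

Theorem 3.1 gives the upper bounds on the errors, since $\gamma(\mathcal X_\rho)\ge\gamma$. For the lower bounds we build thin wires along which the Green function decays almost as slowly as possible. We then connect and disconnect atoms that no single neighborhood contains together.

Fix $z_*\in Z$ with $\gamma_{z_*}(\mathcal X)=\gamma$. In (2.1) take $r>|z_*|$ with $r\ge\Lambda e^{(\gamma+1)h}$. Let $M:=\#Z_r$, and let $\mathcal D$ be the union of the open discs of radius $T$ about the points of $Z_r$. On $\mathcal D$, every entry of every Green function is at most $1/T$ in modulus. We write $G^S$ for the Green function of a set of atoms $S$ in isolation.

Fix a unit vector $e$. A *block* is a configuration $B\in\mathcal X$ with two *terminal* atoms $a,b$ such that $a\cdot e<b\cdot e$, and $a\cdot e<y\cdot e<b\cdot e$ for all its other atoms $y$. Its *transmission* is $\tau_B(z):=G^B_{ab}(z)$. Blocks play the role that bridges play for self-avoiding walks [8].

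**Lemma 3.4.** *For each $\eta>0$ there are blocks with arbitrarily large $|b-a|$ and $|\tau_B(z_*)|\ge e^{-(\gamma+\eta)|b-a|}$.*

*Proof.* All Green functions are evaluated at $z_*$. By the definition of $\gamma$ and the boundedness of $G$, there are configurations containing atoms at an arbitrarily large distance $L>h$ with $|G_{ij}|\ge e^{-(\gamma+\eta/2)L}$. Place these atoms at $x_i=0$ and $x_j=Le$.

Split the configuration into $A=\{y\cdot e\le0\}$, $S=\{0<y\cdot e<L\}$ and $A'=\{y\cdot e\ge L\}$. There are no bonds between $A$ and $A'$, so two applications of the resolvent identity give
$$G_{ij}=\sum_{a\in A,\ b\in A'}G^{A\cup S}_{ia}\,\Sigma_{ab}\,G_{bj},\qquad\Sigma_{ab}:=\sum_{u,v\in S}H_{au}G^S_{uv}H_{vb}.$$
Since $\gamma>0$, the absolute row sums of Green functions are bounded on $\mathcal X$. Hence $|\Sigma_{ab}|\ge|G_{ij}|/C$ for some $a$ and $b$.

The set $B:=S\cup\{a,b\}$ is a block with $|b-a|\ge L$, and the same identity gives $\tau_B=G_{aa}^{S\cup\{a\}}\Sigma_{ab}G^B_{bb}$. By the spectral theorem, the imaginary part of each diagonal entry has modulus at least $|z_*|/(|z_*|^2+\Lambda^2)$. Thus $|\tau_B|\ge|G_{ij}|/C$, which suffices for large $L$. ∎

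Call $s<h$ a *bond length* if $s\ge\delta$, $s^2+\delta^2>h^2$ and $t:=\varphi(s)\ne0$. Then $\sqrt2\,s>h$. By the definition of $h$, there are bond lengths with $|t|$ arbitrarily small.

An atom placed at $b+se$ is bonded to no atom of the block except $b$, since the others are at distance at least $\sqrt{s^2+\delta^2}$. The same holds for $a-se$ and $a$. We *join* two blocks $B$ and $B'$ by adding an atom at $b+se$ and translating $B'$ so that $a'=b+2se$. The result is a block with terminals $a$ and $b'$. Taking the Schur complement onto the added atom shows that its transmission is
$$\frac{t^2\,\tau_B\,\tau_{B'}}{z-t^2\big(G^B_{bb}+G^{B'}_{a'a'}\big)}.\tag{3.4}$$

The contributions of different poles in (2.1) could cancel. To exclude this we append triangles, which change the transmission differently at different poles. Fix a bond length $s_0$ and let $t_0:=\varphi(s_0)$. An equilateral triangle with terminals $0$ and $s_0e$ is a block with transmission $z\beta(z)$, where
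$$\beta(z):=\frac{t_0}{z(z+t_0)(z-2t_0)}.$$
For $\Phi$ holomorphic on $\mathcal D$, put
$$\mathcal L_0\Phi:=\sum_{z\in Z_r}Tz\,\Phi(z),\qquad\mathcal L_1\Phi:=\sum_{z\in Z_r}Tz\,\Phi'(z).$$

**Lemma 3.5.** *Let $J$ be $2$ or a sufficiently large prime. There is $C$ such that, whenever $\Psi$ and $\xi_0,\dots,\xi_{2M-1}$ are holomorphic on $\mathcal D$ and $|\xi_p|\le1/C$,*
$$\max_{0\le p<2M}\big|\mathcal L_i\big(\Psi\beta^{Jp}(1+\xi_p)\big)\big|\ge|\Psi(z_*)|/C,\qquad i=0,1.$$

*Proof.* For real $y\ne0$ we have $t_0/\beta({\rm i}y)=t_0y^2-{\rm i}(y^3+2t_0^2y)$. Its modulus increases strictly with $|y|$, and it is neither real nor purely imaginary. Hence $\beta({\rm i}y)/\beta(-{\rm i}y)\ne\pm1$. The $J$-th power of this ratio differs from $1$ for $J=2$, and for all primes $J$ with at most one exception. So $\beta^J$ takes distinct values on $Z_r$. Its derivative does not vanish there, because the cubic $1/\beta$ has only real zeros and therefore only real critical points.

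For $i=1$, the $2M$ numbers in the statement depend linearly on the vector $(\Psi(z),\Psi'(z))_{z\in Z_r}$. Suppose that all $\xi_p=0$ and that these numbers vanish. Then
$$\sum_{z\in Z_r}Tz\,(\Psi'F+\Psi F')(z)=0$$
for every $F=q(\beta^J)$ with $\deg q<2M$. By Hermite interpolation, the values of $F$ and $F'$ on $Z_r$ are arbitrary, so the vector is zero.

The linear map is thus injective. By Cauchy's estimates, small $\xi_p$ perturb it only slightly, which proves the claim. For $i=0$, argue in the same way with the vector $(\Psi(z))_{z\in Z_r}$. ∎

*Proof of the lower bounds.* Step 1 constructs the wires. Step 2 treats the exponents $2\gamma$ and $4\gamma$, and Steps 3–5 treat $\pi\gamma$.

*Step 1.* Fix $0<\eta<\frac12$. The remaining choices are made in this order: a block $B$, an integer $J$ as in Lemma 3.5, a bond length $s$ with small $t=\varphi(s)$, and an integer $n\to\infty$.

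Let the wire $U=U_{n,p}$ consist of $n$ copies of $B$ joined with bond length $s_0$, followed by $p<2M$ triangles joined with bond length $s$. Denote its transmission by $\tau_{n,p}$, and let $v$ be the translation between consecutive copies of $B$.

By (3.4), $|\tau_{n,0}(z_*)|\ge(|\tau_B(z_*)|/C)^n$ with $C$ independent of $B$. Using Lemma 3.4, fix $B$ so long that
$$|\tau_{n,0}(z_*)|\ge e^{-(\gamma+2\eta)n|v|}\qquad\text{for all }n\geq1.$$
Formula (3.4) also gives
$$\tau_{n,p}=t^{2p}\beta^p\,\tau_{n,0}\,(1+O(t^2)).$$
Here and below, $O(t^2)$ denotes a function that is holomorphic on $\mathcal D$ and bounded by $Ct^2$ for small $t$, with $C$ independent of $n$ and $t$.

From now on $a$ and $b$ are the terminals of $U$. Put
$$y_0:=a-se,\qquad y_1:=b+se,\qquad w:=|y_1-y_0|=n|v|+O(1).$$
The wire has $O(w)$ atoms and lies within $O(1)$ of the segment $[y_0,y_1]$.

We will meet functions of the form
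$$\Phi=\text{const}\cdot z^{-j}\,\tau_{n,p}^J\,(1+O(t^2)),\tag{3.5}$$
with a fixed $j$ and a nonzero constant independent of $n$. Fix $t$ small enough to apply Lemma 3.5 with $\Psi=z^{-j}\tau_{n,0}^J$. For each $n$ and $i$ there is then a $p<2M$ such that
$$|\mathcal L_i\Phi|\ge C^{-1}e^{-(\gamma+2\eta)Jw}.\tag{3.6}$$

In each difference of energies considered below, the contribution of $H^m$ comes only from closed walks through $J$ given atoms at mutual distances at least $w$. It therefore vanishes for $m<Jw/h$, and the power series in (2.1) contributes at most
$$CN\sum_{m\ge Jw/h}(\Lambda/r)^m\le CNe^{-(\gamma+1)Jw}.\tag{3.7}$$
Since $N$ will be polynomial in $w$, this is negligible compared with (3.6).

*Step 2.* Add to $U$ two probe atoms, at $a-s'e$ and $b+s''e$, where $s',s''\in[s,h]$. A probe at distance $h$ from its terminal has no bonds.

Take a closed ball of radius $O(w)$ containing $U$ and both segments traced by the probes. Add a maximal set of atoms in this ball at distance at least $h$ from each other, from $U$, and from the two segments. The added atoms have no bonds, and every point of the ball is within $2h$ of an atom. The resulting configurations $x(s',s'')$ therefore lie in $\mathcal X_\rho$, and $N=O(w^d)$.

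For $x(s,s)$, the Schur complement of $z-H$ onto the two probes is
$$\begin{pmatrix}\sigma_0&-t^2\tau\\-t^2\tau&\sigma_1\end{pmatrix},\qquad\sigma_0=z-t^2G^U_{aa},\quad\sigma_1=z-t^2G_{bb}^U,\quad\tau=\tau_{n,p}.$$
Moving a probe to the distance $h$ replaces its diagonal entry by $z$ and the off-diagonal entries by $0$.

The diagonal entry of $G$ at the first probe thus differs between $x(s,s)$ and $x(s,h)$ by
$$\frac{t^4\tau^2}{\sigma_0(\sigma_0\sigma_1-t^4\tau^2)}=t^4z^{-3}\tau^2(1+O(t^2)).$$
This has the form (3.5) with $J=2$. By (2.1), (3.6) with $i=0$, and (3.7), the site energies of the first probe differ by at least $C^{-1}e^{-2(\gamma+2\eta)w}$, for large $n$ and some $p$.

Choose $n$ so that $R<w\le R+O(1)$ for all $p$. The first probe then has the same neighborhood in both configurations. Hence, for large $R$,
$$\varepsilon_{\rm site}(R,\mathcal X)\ge\varepsilon_{\rm site}(R,\mathcal X_\rho)\ge C^{-1}e^{-2(\gamma+2\eta)R}.$$

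Next, for a function $F$ of the configuration, let
$$\Delta F:=F(x(s,s))-F(x(s,h))-F(x(h,s))+F(x(h,h)).$$
Since $\operatorname{tr}G=\partial_z\log\det(z-H)$, we have $\Delta\operatorname{tr}G=\Phi'$, where
$$\Phi=\log\Big(1-\frac{t^4\tau^2}{\sigma_0\sigma_1}\Big)=-t^4z^{-2}\tau^2(1+O(t^2)).$$
Using (3.6) with $i=1$, we find that for large $n$ and some $p$
$$|\Delta E^{\rm q}|\ge C^{-1}e^{-2(\gamma+2\eta)w}.\tag{3.8}$$

Now choose $n$ so that $2R<w\le2R+O(1)$ for all $p$. Each term $V(Dx_k)$ is then independent of $s'$ or of $s''$, so $\Delta E=0$ for every potential with cutoff $R$. The quantity $|\Delta(E^{\rm q}-E)|$ is at most $4N$ times the largest energy error per atom. By integration in $s'$, it is also at most $2h$ times the largest force error. Both errors on $\mathcal X_\rho$ are therefore at least $C^{-1}R^{-d}e^{-4(\gamma+2\eta)R}$.

*Step 3.* We now arrange $J$ wires into a polygon, with no atoms filling it.

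For the block $B$ and for the triangle, take the vectors from the first terminal to each atom and from each atom to the second terminal. They lie in a closed circular cone $\mathcal C$ about $e$ of half-angle $\vartheta<\pi/2$. This cone is convex, so
$$U\subset(a+\mathcal C)\cap(b-\mathcal C)$$
for all $n$, $p$ and $s$. Take any prime $J\ge7$ that is allowed in Lemma 3.5 and satisfies $2\pi/J<\pi/2-\vartheta$. This choice does not depend on $s$.

Complete $y_0,y_1$ to a regular polygon $y_0,\dots,y_{J-1}$. Let $Q$ be the rotation through $2\pi/J$ in its plane that takes $y_j$ to $y_{j+1}$, and let $U_j:=Q^jU$.

The linear part of $Q$ turns every vector by at most $2\pi/J$, so it maps $\mathcal C$ into $\{y\cdot e\ge0\}$. Thus $U_0$ and $U_1$ are separated in the direction $e$ by at least
$$s+s\cos(2\pi/J)>\sqrt2\,s>h.$$
For large $n$, nonadjacent wires are far apart, and each corner is far from the wires not adjacent to it. Consequently the wires have no bonds with each other. Each corner $y_j$ is bonded, with hopping $t$, to one terminal of $U_{j-1}$, to one terminal of $U_j$, and to nothing else.

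For $S\subset\{0,\dots,J-1\}$, let $x_S\in\mathcal X$ consist of all the wires and the atoms $y_j$, $j\in S$. Redefine
$$\Delta F:=\sum_S(-1)^{J-|S|}F(x_S).$$

*Step 4.* Put $\sigma:=z-t^2(G^U_{aa}+G^U_{bb})$ and $\kappa:=t^2\tau_{n,p}/\sigma=O(t^2)$. Let $A_S$ be the adjacency matrix of the subgraph of the $J$-cycle induced on $S$. Eliminating the wires gives
$$\det(z-H(x_S))=\det(z-H(U))^J\,\sigma^{|S|}\det(I-\kappa A_S).$$
The operation $\Delta$ annihilates the logarithmic derivatives of the first two factors. Hence $\Delta\operatorname{tr}G=\Phi'$ with
$$\Phi=\Delta\log\det(I-\kappa A_S)=-\sum_{m\ge1}\frac{N_m}{m}\kappa^m.$$
By inclusion–exclusion, $N_m$ counts the closed walks of $m$ steps on the $J$-cycle that visit every vertex. We have $N_m=0$ for $m<J$, $N_J=2J$, and $N_m\le J2^m$. Therefore
$$\Phi=-2\kappa^J(1+O(t^2)),$$
which has the form (3.5). By (3.6) and (3.7), for large $n$ and some $p$,
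$$|\Delta E^{\rm q}|\ge C^{-1}e^{-(\gamma+2\eta)Jw}.\tag{3.9}$$

*Step 5.* Put the origin at the center of the polygon. Its inradius is $\frac12w\cot(\pi/J)$. A boundary point $y$ has at least this norm, and some vertex has at least this component in the direction $-y$. So every boundary point is at distance at least $w\cot(\pi/J)$ from some vertex.

All atoms lie within $O(1)$ of the boundary. We can thus choose $n$ with
$$w=R\tan(\pi/J)+O(1)$$
so that, for all $p$, every atom is farther than $R$ from some $y_j$. The contribution of that atom to $E(x_S)$ does not depend on whether $j\in S$. Hence $\Delta E=0$ for every potential with cutoff $R$.

Since $N=O(R)$, the quantity $|\Delta E^{\rm q}|$ is at most $CR$ times the largest energy error per atom.

For the forces, dilate each $x_S$ continuously by a factor running from $1$ to $(R+h)/\delta$. The configurations remain in $\mathcal X$, and their atoms travel a total distance $O(R^3)$. At the end all atoms are isolated, so $E^{\rm q}-E$ is a constant multiple of $N$, which $\Delta$ annihilates. Hence $|\Delta E^{\rm q}|$ is at most $CR^3$ times the largest force error.

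By (3.9), both errors on $\mathcal X$ are at least
$$C^{-1}R^{-3}\exp\big(-(\gamma+2\eta)J\tan(\pi/J)\,R\big).$$
Letting $R\to\infty$, then $J\to\infty$, and finally $\eta\to0$ completes the proof. ∎

The lower bounds use neither (R1) nor (R2). They apply to any model whose site energies depend only on the atoms within the distance $R$, including message-passing networks with that receptive field.

Step 2 also covers models that predict the force on atom $k$ directly from $Dx_k$, as in [9]. Take $R<w\le R+O(1)$. Then $\Delta E^{\rm q}$ in (3.8) is an integral of the difference between two forces on the first probe, in configurations where its neighborhood is the same. Such models therefore have error at least $e^{-(2\gamma+o(1))R}$ on $\mathcal X_\rho$, whereas the best potential with the same cutoff has force error $e^{-(4\gamma+o(1))R}$.

## 4. Realization by Moment Tensor Potentials

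The potentials of Section 3.2 need not be implemented, because the linear space used for training MTPs already approximates them.

Let $f_{\rm cut}(s):=(R^2-s^2)_+^2$ and take the radial functions $s^{2\mu}f_{\rm cut}(s)$. They lie in the span of those used in [14, §5]. By the computation in [14, §3.3], the basis function indexed by a symmetric $m\times m$ matrix $\alpha$ of nonnegative integers is
$$B_\alpha(u)=\sum_{k_1,\dots,k_m}\ \prod_{i=1}^mf_{\rm cut}(|u_{k_i}|)\prod_{i\le j}(u_{k_i}\cdot u_{k_j})^{\alpha_{ij}},\tag{4.1}$$
with $B_\alpha=1$ for $m=0$. An MTP is a finite linear combination of the $B_\alpha$. The following is a routine consequence of the completeness argument in [14].

**Proposition 4.1.** *Theorems 3.1 and 3.2 remain true if only MTPs are admitted as potentials.*

*Proof.* The lower bounds are unaffected. For the upper bounds, take $V$ from Theorem 3.1 with cutoff $R-1$. On $\mathcal X$ the number of neighbors within $R$ is at most some $n_{\max}$. It suffices to approximate $V$ in $C^1$ by MTPs, on tuples of at most $n_{\max}$ vectors of length at most $R$.

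By inclusion–exclusion, $V(u)=\sum_IV_{|I|}(u_I)$, where $I$ runs over the subsets of the arguments and
$$V_m(u_1,\dots,u_m):=\sum_{I\subset\{1,\dots,m\}}(-1)^{m-|I|}V(u_I).$$
By (R3), $V_m$ vanishes if some $|u_i|\ge R-1$. Hence $V_m/\prod_if_{\rm cut}(|u_i|)$ extends by zero to a $C^1$ function. Approximate it in $C^1$ by a polynomial, and average that polynomial over permutations and $O(d)$. By the first fundamental theorem for $O(d)$, the result is a polynomial in the products $u_i\cdot u_j$.

Thus $V$ is approximated by a combination of sums of the form (4.1), restricted to distinct indices. Inclusion–exclusion over coincidences of indices removes this restriction, with coefficients independent of the number of neighbors. It introduces positive powers of $f_{\rm cut}(s)$, each of which is $f_{\rm cut}(s)$ times a polynomial in $s^2$. The approximant is therefore an MTP. ∎

## 5. Conclusion

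For the tight-binding model, the standard site energy is not the most local way of dividing the energy. Its error has the exponent $2\gamma$, while the optimal exponent for total energies and forces is $\pi\gamma$ in general and $4\gamma$ in the absence of large voids. MTPs attain these exponents, and no other functional form with the same cutoff improves them.

The results are asymptotic in $R$, and we have not estimated the number of basis functions required. The upper bounds hold for every class of configurations with its own decay rate. Exactness has been proved for $\mathcal X$ and for $\mathcal X_\rho$ with $\rho\ge2h$. Exactness for the perturbations of a single crystal, and the extension to self-consistent models, remain open.
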